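# A sharp small-noise limit on the accuracy of mechanical sensorless control for non-salient generators with uncertain parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how accurately the current of a non-salient Permanent Magnet Synchronous Generator (PMSG) can be regulated without a mechanical sensor, when its resistance, inductance $L$ and magnet flux $\phi$ are constant or slowly drifting and only known to lie in intervals. The current is measured with an error of size $\varepsilon$. Errors are evaluated after the transients, in peak value or in RMS value over windows of a fixed length. We assume a smooth current reference bounded by $I_{max}$, a smooth speed bounded away from zero, a voltage margin, and an uncertain resistive drop smaller than the Back Electromotive Force (BEMF). As $\varepsilon\to0$, the smallest worst-case tracking error over all causal controllers is

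$$\min\left\{\frac{(L_{max}-L_{min})I_{max}^2}{2\phi_{min}},\ I_{max}\sqrt{\frac{2L_{max}\varepsilon}{\phi_{min}}}\right\}+o(\sqrt\varepsilon).$$

An explicit controller reaches this value from any initial state, with fixed parameters for the first term and signal injection for the second. A lower bound of order $\sqrt\varepsilon$ also holds near every smooth, loaded operating record inside the operating zone, even when the inductance is the only unknown parameter.

**Index Terms:** Wind Energy Conversion System (WECS), PMSG, mechanical sensorless control, parameter uncertainty, signal injection, fundamental limits.

## I. Introduction

Active rectifiers for small wind turbines are cheaper and more reliable when the rotor angle is inferred from electrical measurements. This inference relies on a model of the generator and its cable, whose parameters depend on manufacture, site and temperature. A designer must then choose between running with generic values and identifying the parameters in operation.

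Prévost et al. [1] argued for the first option. Their approximate steady-state model predicts that a resistance error leaves the current unchanged, whereas an inductance error $\delta_L$ creates a direct current $i_d\simeq\delta_LI^2/\phi$ at load current $I$. Their experiments retain at least 98% of the annual energy obtained with an encoder. Their stability theorem concerns the current loop in the true rotor frame, and they do not determine what the best sensorless controller could achieve.

Convergence guarantees are available when the inductance is known, for instance with all parameters known [2], with unknown flux [3], or with unknown resistance and mechanical model [4]. The sensitivity of one observer to parameter errors is computed in [3], and the ambiguities caused by an unknown resistance are described in [5]. The inductance itself can be identified from dedicated tests [6], injected signals [7] or switching ripple [8]. The closest recent works are [9] and [10]. In [9], resistance and flux errors are compensated but an inductance effect remains. In [10], that effect is treated by injection on the $q$ axis, and the flux magnitude error is proved to be ultimately bounded. These accuracy results all concern particular algorithms. We know of no earlier result giving the best accuracy over all sensorless controllers with an uncertain inductance.

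This article computes that accuracy to leading order in the current noise $\varepsilon$, under Assumptions 1–4 below. The first contribution is a lower bound for every causal controller, whatever its observer, adaptation law or injected signal. The second is a voltage-limited controller that meets this bound, including its constant, with a global proof for the interconnected current loop, angle observer and inductance estimator. Together they identify the regime in which a fixed-parameter strategy, as advocated in [1], is asymptotically optimal. The third contribution shows that smooth wind variations cannot remove the $\sqrt\varepsilon$ error.

The conflict between regulating and learning goes back to dual control [11], and thresholds for the usefulness of learning are known in stochastic models [12]. Lower bounds based on indistinguishable systems are classical in worst-case estimation [13], and give the square-root law of noisy differentiation [14]. What is new here is the family of indistinguishable generators and the matching feedback.

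Section II gives the model and Section III states the problem. The current controller and the observers are designed in Sections IV and V. Section VI contains the main theorems, which are discussed in Section VII. The proofs are in the Appendix.

## II. Modelling of the WECS

### A. Generator

All quantities are expressed in fixed units, and vectors of the $\alpha$–$\beta$ frame are written as complex numbers. With $\theta$ the electrical angle and $\omega=\dot\theta$ the electrical speed, the generator obeys

$$L\frac{di}{dt}=v-Ri-e,\qquad e=j\phi\omega\,\mathrm e^{j\theta}.\tag{1}$$

The rotor-frame currents are $i_d+ji_q=i\,\mathrm e^{-j\theta}$. An outer loop, such as Optimal Torque Control (OTC), requests $i_d=0$ and $i_q=-I(t)$. The reference and the tracking error are therefore

$$i^\#=-jI\,\mathrm e^{j\theta},\qquad \tilde\imath=i-i^\#.$$

### B. Rotating system

With $p$ pole pairs, inertia $J$, damping $b$ and blade torque $\tau_b$, the shaft satisfies

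$$\frac Jp\dot\omega=\tau_b+\frac32p\phi i_q-\frac bp\omega.\tag{2}$$

The wind is unknown, and any smooth motion solves (2) for some blade torque. As in [4], $\theta$ is thus treated as an unknown signal of limited regularity.

### C. Measurement

The only measurement is $y=i+n$, where the noise $n$ is measurable and locally bounded. A window length $T\ge0$ is fixed, and the size of a signal after its transient is

$$\|f\|_T=\limsup_{t\to\infty}\left(\frac1T\int_t^{t+T}|f|^2\right)^{1/2}\ \text{ if }T>0,\qquad \|f\|_0=\limsup_{t\to\infty}|f(t)|.$$

## III. WECS control scheme

### A. Problem statement

**Assumption 1.** The noise satisfies $\|n\|_T\le\varepsilon$, with $\varepsilon>0$. The parameters $R,L,\phi$ are $\varepsilon$-Lipschitz functions of time. They stay between known bounds $0<R_{min}<R_{max}$, $0<L_{min}\le L_{max}$ and $0<\phi_{min}<\phi_{max}$.

**Assumption 2.** The signals $\omega$ and $I$ have Lipschitz derivatives. For known positive constants, with $\omega_{min}<\omega_{max}$,

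$$\omega_{min}\le\omega\le\omega_{max},\quad 0\le I\le I_{max},\quad |\dot I|\le I_1,\quad |\dot\omega|,|\ddot\omega|,|\ddot I|\le A.$$

**Assumption 3.** With $R_o=(R_{min}+R_{max})/2$ and a known $\mu\in(0,1)$,

$$|R_o-R|\,I\le(1-\mu)\phi\omega.$$

**Assumption 4.** The voltage limit $V$ of the rectifier satisfies

$$V>R_{max}I_{max}+\phi_{max}\omega_{max}+L_{max}(\omega_{max}I_{max}+I_1).$$

Assumption 3 is a quantitative form of the condition, used in [1], that the BEMF dominates the uncertain resistive drop. Assumption 4 ensures that the reference current can be sustained.

A *scenario* is a choice of $R,L,\phi,\theta,I,n$ and $i(0)\in\mathbb C$ satisfying Assumptions 1–3. A *controller* is any deterministic causal map from $(y,I,\dot I)$ to $v$, with $|v|\le V$, that gives a unique closed-loop solution in every scenario. It may use $\varepsilon$, $T$ and all the bounds above. The quantity to be found is

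$$\mathcal E_T(\varepsilon)=\inf_{\text{controllers}}\ \sup_{\text{scenarios}}\ \|\tilde\imath\|_T.$$

Set $\Delta_L=L_{max}-L_{min}$ and

$$\Lambda=\frac{L_{max}I_{max}^2}{\phi_{min}},\quad E_{fix}=\frac{\Delta_LI_{max}^2}{2\phi_{min}},\quad E_{inj}=\sqrt{2\Lambda\varepsilon},\quad E_0=\min\{E_{fix},E_{inj}\}.$$

All data are fixed except $\varepsilon$ and $L_{min}$. The latter may be anywhere in $[L_*,L_{max}]$, for a fixed $L_*>0$, and may depend on $\varepsilon$. The positive constants $c,C$ and those implied by $O(\cdot)$ depend only on the fixed data. Throughout, $\varepsilon$ is small enough in terms of these data.

### B. Field Oriented Control with a probing signal

Let $\hat\theta$ be the estimated angle and $q=j\,\mathrm e^{j\hat\theta}$ the estimated $q$ axis. The current is steered towards

$$r=-I_a\,q,\qquad I_a=I+a\sigma,\tag{3}$$

where $\sigma$ is a probing waveform. There are two settings.

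- **Fixed parameters**, used if $E_{fix}\le E_{inj}$. Here $a=0$, and the assumed inductance is $L_o=(L_{min}+L_{max})/2$.
- **Injection**, used otherwise. Here $a=\sqrt{\Lambda\varepsilon}$, and $L_o$ is estimated as in Section V-A.

The time scales are powers of $s=\varepsilon^{1/40}$. Let $T_w=T$ if $T>0$ and $T_w=1$ if $T=0$, and define

$$T_p=\frac{T_w}{\lceil T_ws^{-18}\rceil},\qquad h=s^{12},\qquad N=\lceil s^{-2}\rceil.$$

The waveform $\sigma$ has period $T_p$. Each period consists of eight equal slots carrying trapezoids of unit height, with signs $+,-,-,+,-,+,+,-$. Each trapezoid rises from zero during the first fraction $s$ of its slot and returns to zero during the last fraction $s$. In particular, $a|\dot\sigma|=O(s)$.

These are the Prouhet–Thue–Morse signs [15]. The sets $\{0,3,5,6\}$ and $\{1,2,4,7\}$ have equal sizes, sums and sums of squares, so on each period $\sigma$ is orthogonal to polynomials of degree at most two. Its primitive $S(t)=\int_0^t\sigma$ therefore vanishes at the multiples of $T_p$, satisfies $|S|\le T_p$, and is orthogonal to affine functions on each period.

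Finally, fix $U>\omega_{max}$ such that Assumption 4 still holds with $UI_{max}$ in place of $\omega_{max}I_{max}$. Fix also $\rho\in(0,1)$ such that

$$\rho\,\omega_{max}<\omega_{min},\qquad(1-\rho)U>\omega_{max}.\tag{4}$$

The observer will keep $d\hat\theta/dt$ in $[0,U]$.

## IV. Current controller design

We use a unit-vector sliding mode law with a boundary layer [16]:

$$v=-V\frac{y-r}{\max\{|y-r|,\varepsilon\}}.\tag{5}$$

It respects the voltage limit and is Lipschitz in $y$, so the closed loop is well posed.

**Lemma 1.** *In every scenario, $x=i-r$ satisfies, for all large $t$,*

$$|x(t)|\le C\varepsilon^{2/3},\qquad\int_t^{t+T_w}|x|^2\le C\varepsilon^2.$$

The lemma does not require $\hat\theta$ to be close to $\theta$. This is what allows the three parts of the controller to be analyzed in sequence.

## V. Observer design

### A. Inductance estimator

In the injection setting, the modulating function method [17] is applied with $\zeta=Sq$. At the end of each window $[mT_w,(m+1)T_w]$, the estimate becomes

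$$L_o=\operatorname{sat}_{[L_{min},L_{max}]}\left(\frac1D\operatorname{Re}\int\bar\zeta\,v\right),\qquad D=-\operatorname{Re}\int\dot{\bar\zeta}\,y.\tag{6}$$

The integrals are over that window, the bar denotes conjugation, and $\operatorname{sat}$ is the projection onto the interval. The previous estimate is kept if $D\le0$.

**Lemma 2.** *In the injection setting, in every scenario and for all large $t$,*

$$|L_o-L|\le(1+Cs)\,L_{max}\,\varepsilon/a.$$

### B. Angle and speed observer

Let $t_k=kh$. The angle $\hat\theta$ is continuous. Its slope is $u_k$ on $[t_k,t_{k+1}-\rho h)$ and $\hat\omega_k$ on $[t_{k+1}-\rho h,t_{k+1})$, where

$$\hat\omega_k=\operatorname{sat}_{[\omega_{min},\omega_{max}]}\frac{\hat\theta(t_k)-\hat\theta(t_{k-N})}{Nh},\qquad u_k=\operatorname{sat}_{[0,U]}\left(\hat\omega_k-\frac{\mu\psi_k}{2h}\right).\tag{7}$$

The phase error $\psi_k$ comes from the averaged BEMF estimate

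$$z_k=\int_{t_k-\rho h}^{t_k}H_k\,\bar q\,(v-R_or-L_o\dot r)\,dt,\tag{8}$$

where $H_k$ is the symmetric triangular weight of unit integral that vanishes at both ends of the interval. Among the arguments of $\bar z_k$, $\psi_k$ is one nearest to $\psi_{k-1}$. If $z_k=0$, then $\psi_k=\psi_{k-1}$. This unwrapping prevents the loop from remaining half a turn away from the rotor. All initial values are arbitrary.

**Lemma 3.** *Suppose that $|L_o-L|\le\delta$ for all large $t$, with $\delta=O(\sqrt\varepsilon)$. After adding a constant multiple of $2\pi$ to $\theta$,*

$$\limsup_{t\to\infty}|\hat\theta-\theta|\le\frac{\delta\,I_{max}}{\phi_{min}}+Cs^2\sqrt\varepsilon.$$

The leading term is the misalignment predicted at steady state in [1]. Here it bounds the dynamic closed loop under variable wind.

## VI. Robustness analysis

### A. The best achievable accuracy

**Theorem 1.** *Let $T\ge0$, let Assumptions 1–4 hold, and let $\varepsilon$ be small enough.*

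1. *In every scenario and from any initial state, the controller (3), (5)–(8) gives $\|\tilde\imath\|_T\le\|\tilde\imath\|_0\le E_0+C\varepsilon^{21/40}$.*
2. *For every controller, the supremum of $\|\tilde\imath\|_T$ over the scenarios is at least $E_0-C\varepsilon$. This remains true over each of the following smaller sets:*
   - *(a) scenarios with constant parameters, speed and reference $I$;*
   - *(b) scenarios whose noise obeys its bound on every window from $t=0$ (at every instant if $T=0$), and whose parameters drift no faster than any prescribed positive rate.*

*Consequently, uniformly in $L_{min}\in[L_*,L_{max}]$,*

$$\boxed{\ \mathcal E_T(\varepsilon)=\min\left\{\frac{\Delta_LI_{max}^2}{2\phi_{min}},\ I_{max}\sqrt{\frac{2L_{max}\varepsilon}{\phi_{min}}}\right\}+o(\sqrt\varepsilon).\ }\tag{9}$$

The mechanism is the following. Suppose that a controller leaves an error of size $a$ on a noise-free machine. A relative change $\lambda$ of the stator impedance, combined with a suitable change of the BEMF, can then be hidden by a noise of size $|\lambda|a$. This change rotates the true reference and adds an error of about $\Lambda|\lambda|$. Unless the known inductance interval excludes $|\lambda|=\varepsilon/a$, the squared error is at least, to leading order,

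$$a^2+(\Lambda\varepsilon/a)^2\ge2\Lambda\varepsilon.$$

Probing on the $q$ axis attains this value because the ripple is perpendicular to the misalignment error.

**Remark 1.** The lower bound applies to a controller that must recover from a disturbed initial period, as in (a), or follow an arbitrarily slow drift, as in (b). It is not claimed when the parameters are exactly constant and the noise bound also holds from the start. In that case a commissioning test could be trusted forever.

### B. Variable wind

The worst cases in Theorem 1 use a steady operating point and perturb $R$, $L$ and $\phi$ together. One could hope that turbulence supplies enough excitation, or that knowing $R$ and $\phi$ removes the difficulty. The next result shows that the order of the error is unchanged.

**Theorem 2.** *Fix $L_{min}<L_0<L_{max}$ and a noise-free scenario with constant parameters $R_0,L_0,\phi_0$, motion $\theta_0$ and reference $I$. Suppose that $I$ has a bounded third derivative, that $M=\|I^2\|_T>0$, and that Assumption 3 and the bounds on $\omega,\dot\omega,\ddot\omega$ hold with a positive margin.*

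*Then, for small $\varepsilon$ and every controller, there is a scenario with the same $R_0$, $\phi_0$ and $I$, a constant inductance $L_0+O(\sqrt\varepsilon)$ and a motion $\theta_0+O(\sqrt\varepsilon)$, in which*

$$\|\tilde\imath\|_T\ge\sqrt{\frac{L_0M\varepsilon}{3\phi_0}}-C\varepsilon.$$

*Here the constants may depend on the fixed scenario.*

This includes controllers designed with full knowledge of $R_0$, $\phi_0$ and the record $(\theta_0,I)$.

## VII. Results and discussion

### A. Tracking performance

The two terms of (9) are equal at the noise level

$$\varepsilon^*=\frac{\Delta_L^2I_{max}^2}{8L_{max}\phi_{min}}.$$

For $\varepsilon\ge\varepsilon^*$, no identification method improves on fixed parameters at leading order. For $\varepsilon<\varepsilon^*$, injection is optimal and the leading error no longer depends on $L_{min}$. With an encoder, the proof of Lemma 1 with $r=i^\#$ gives an error $O(\varepsilon)$. Without an encoder but with a known inductance, (9) gives $o(\sqrt\varepsilon)$. The square-root term thus appears only when the angle and the inductance are both unknown.

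Table I evaluates the leading terms with the flux (0.11 Wb) and maximum current (20 A) of the generator in [1], for an illustrative noise level $\varepsilon=0.05$ A. The last interval spans the inductance values given to the observer in that study.

| Inductance interval (mH) | $E_{fix}$ (A) | $E_{inj}$ (A) | $\varepsilon^*$ (A) |
|---|---|---|---|
| $[0.9,\ 1.1]$ | 0.36 | 0.63 | 0.017 |
| $[0.8,\ 1.2]$ | 0.73 | 0.66 | 0.061 |
| $[0.2,\ 2.0]$ | 3.27 | 0.85 | 0.74 |

*Table I. Leading terms of (9). These values are neither measurements nor guarantees at finite noise, since the constant in the remainder has not been evaluated.*

### B. Energy harvesting

At constant $I$, the identity $|i|^2=I^2-2I\tilde\imath_q+|\tilde\imath|^2$ shows that the mean of $\frac32R|\tilde\imath|^2$ is the extra copper loss whenever the requested mean torque is delivered. Relative to the rated copper loss, the smallest worst-case value of this quantity is

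$$\frac{\mathcal E_T^2}{I_{max}^2}=\min\left\{\left(\frac{\Delta_LI_{max}}{2\phi_{min}}\right)^2,\ \frac{2L_{max}\varepsilon}{\phi_{min}}\right\}+o(\varepsilon).$$

The second term is twice the ratio of the noise to the characteristic current $\phi_{min}/L_{max}$. This statement concerns the worst recurring windows of length $T$, rather than a lifetime average.

### C. Optimal Torque Control

Let $F$ be a fixed stable second-order low-pass filter, and let $\kappa$ be a smooth OTC current characteristic with values in $[0,I_{max}]$. The reference $I=\kappa(F[d\hat\theta/dt])$ has two derivatives bounded uniformly in $\varepsilon$. Part 1 of Theorem 1 holds trajectory by trajectory, so it applies to each closed-loop trajectory that meets Assumptions 1–4.

The operator $F\,d/dt$ is stable, so Lemma 3 gives $F[d\hat\theta/dt]-F[\omega]=O(\sqrt\varepsilon)$ after the transient. Hence $i_q=-\kappa(F[\omega])+O(\sqrt\varepsilon)$, which is the encoder-based law up to a small perturbation. Keeping the turbine within its speed range remains the task of the outer loop.

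## VIII. Conclusion

Under Assumptions 1–4, the worst-case accuracy of sensorless current control for a non-salient PMSG has been determined to leading order in the noise. It is the smaller of a fixed-parameter error and a square-root term, and one explicit control structure attains both. The time scales of that structure were chosen for the proof, and a practical tuning would require experiments. Salient or saturated machines, and the sharp constant in Theorem 2, remain open.

## Appendix

We write $\chi=\hat\theta-\theta$, so that $\bar qe=\phi\omega\,\mathrm e^{-j\chi}$. Recall that $\sqrt\varepsilon=s^{20}$ and that $T_p$ is of order $s^{18}$. By Assumption 1, for all large $t$,

$$\int_t^{t+T_w}|n|^2\le(1+s)^2\varepsilon^2T_w.\tag{10}$$

### Proof of Lemma 1

Equation (1) gives $L\dot x=v-Rx+f$, with $f=-Rr-e-L\dot r$. Since $a$ and $a|\dot\sigma|$ tend to zero with $\varepsilon$, the choice of $U$ gives $|f|\le V_0$ for a fixed $V_0<V$. Choose $K\ge2$ with $V(K-1)/(K+1)>V_0$.

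If $|x|\ge K(|n|+\varepsilon)$, then $|x+n|\ge\varepsilon$ and

$$\frac{\operatorname{Re}(\bar xv)}{|x|}\le-V\frac{|x|-|n|}{|x|+|n|}\le-V\frac{K-1}{K+1},$$

so $d|x|/dt\le-c$. In all cases, $d|x|/dt\le2V/L_*$. Hence $W=|x|^3$ satisfies, almost everywhere,

$$\dot W\le-c|x|^2+C(|n|^2+\varepsilon^2).\tag{11}$$

By (10), the last term has integral at most $C_1\varepsilon^2$ on every late window of length $T_w$. If $W(t+T_w)\ge2C_1\varepsilon^2$, then $W\ge C_1\varepsilon^2$ on all of $[t,t+T_w]$. For small $\varepsilon$, this gives

$$W(t+T_w)\le W(t)-cT_w(C_1\varepsilon^2)^{2/3}+C_1\varepsilon^2\le W(t)-\varepsilon^2.$$

Thus $W(t+T_w)\le\max\{2C_1\varepsilon^2,W(t)-\varepsilon^2\}$ for all large $t$, and eventually $W\le2C_1\varepsilon^2$. This is the first bound. Integrating (11) over a window gives the second. ∎

### Proof of Lemma 2

Consider a late window. By Lemma 1 and (1), $i$ and $di/dt$ are bounded by a constant. Freezing $R,L,\phi$ at their values at the start of the window therefore changes (1) by $O(\varepsilon)$.

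Multiply (1) by $\bar\zeta$ and integrate by parts. As $\zeta$ vanishes at both ends,

$$\operatorname{Re}\int\bar\zeta v-LD=L\operatorname{Re}\int\dot{\bar\zeta}n+R\int S\operatorname{Re}(\bar qi)+\phi\int S\omega\cos\chi+O(\varepsilon T_p).\tag{12}$$

Here $\dot{\bar\zeta}=(\sigma-jS\,d\hat\theta/dt)\,\bar q$ has modulus at most $1+UT_p$. By (10) and the Cauchy–Schwarz inequality, the first term on the right is at most $(1+Cs)L_{max}T_w\varepsilon$ in modulus.

Let $f$ be a Lipschitz function whose derivative has bounded variation. On each period, $f$ differs from an affine function by at most $T_p$ times the variation of $\dot f$ on that period. Since $S$ is orthogonal to affine functions, summing over the periods gives

$$\left|\int Sf\right|\le T_p^3\operatorname{Var}(\dot f).\tag{13}$$

For the second term of (12), use $\bar qi=-I-a\sigma+\bar qx$ and $\int S\sigma=0$. By (13) and Lemma 1, this term is $O(T_p^3+T_p\varepsilon)$.

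For the third term, take $f=\omega\cos\chi$. The slope of $\hat\theta$ is piecewise constant, with $O(1/h)$ jumps of size at most $U$ in the window. With Assumption 2, this gives $\operatorname{Var}(\dot f)\le C/h$. The term is therefore $O(T_p^3/h)=O(s^2\varepsilon)$, whatever the size of $\chi$.

The right side of (12) is thus at most $(1+Cs)L_{max}T_w\varepsilon$ in modulus. Next, $\bar qy=-I_a+\bar q(x+n)$ with $I_a$ real, so

$$D=\int\sigma I+a\int\sigma^2+O(\varepsilon)\ge(1-Cs)aT_w.$$

We used $\int\sigma^2\ge(1-2s)T_w$, and $\int\sigma I=O(T_p^2)$ by orthogonality to affine functions.

Dividing (12) by $D$ gives the claimed bound for the frozen inductance. Saturation does not increase the error. The drift of $L$ until the next update is $O(\varepsilon)$, which the factor $1+Cs$ absorbs. ∎

### Proof of Lemma 3

Set $\chi_k=\chi(t_k)$, $B=\delta I_{max}/\phi_{min}$ and

$$\eta_k=\sup_{t\in[t_{k-1},t_k]}|\hat\omega_{k-1}-\omega(t)|\le\omega_{max}.$$

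All statements below concern large $k$.

*Step 1: the BEMF estimate.* Let $\delta_R=R_o-R$ and $\delta_L=L_o-L$. On the support of $H_k$, equations (1) and (3) give

$$\bar q(v-R_or-L_o\dot r)=\phi\omega\,\mathrm e^{-j\chi}+\delta_RI_a+\delta_L\dot I_a+j\delta_L\hat\omega_{k-1}I_a+\bar q(Rx+L\dot x).$$

The $L^2$ norm of $\dot H_k$ is $O(h^{-3/2})$. By integration by parts and Lemma 1, the last term contributes $O(\varepsilon h^{-3/2})=O(s^{22})$ to $z_k$. On the same interval, $|\chi-\chi_k|\le h\eta_k$. With $m_k=\int H_k\phi\omega\ge\phi_{min}\omega_{min}$, we can therefore write

$$\bar z_k=m_k\left(\mathrm e^{j\chi_k}-\nu_k-j\beta_k\right),$$

where $\nu_k$ and $\beta_k$ are real and

$$|\nu_k|\le1-\mu+O(h),\qquad|\beta_k|\le B+C(h\eta_k+s^{22}).\tag{14}$$

The first bound follows from Assumption 3. The second follows from $|\delta_L\hat\omega_{k-1}I_a|\le\delta(\omega+\eta_k)(I_{max}+a)$, together with $\delta=O(h)$ and $\delta a=O(\varepsilon)$. In particular, $\beta_k=O(h)$ and $|\nu_k+j\beta_k|\le1-\mu/2$.

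*Step 2: the phase error.* For real $\vartheta$, define

$$G_k(\vartheta)=\vartheta+\operatorname{Arg}\left(1-(\nu_k+j\beta_k)\mathrm e^{-j\vartheta}\right),$$

with $\operatorname{Arg}$ the principal argument. Then $G_k(\chi_k)$ is an argument of $\bar z_k$, and

$$|G_k(\vartheta)-\vartheta|\le\arcsin(1-\mu/2)<\pi/2.$$

Since $|\chi_{k+1}-\chi_k|\le Uh$, consecutive values of $G_k(\chi_k)$ differ by less than $\pi$. The unwrapping rule thus keeps $\psi_k-G_k(\chi_k)$ equal to a constant multiple of $2\pi$. After shifting $\theta$ by a multiple of $2\pi$, we have $\psi_k=G_k(\chi_k)$.

Let $\xi_k=\arcsin\beta_k$. The number $\mathrm e^{j\xi_k}-\nu_k-j\beta_k=\cos\xi_k-\nu_k$ is positive and $|G_k(\xi_k)|<\pi$, so $G_k(\xi_k)=0$. Moreover,

$$G_k'(\vartheta)=\operatorname{Re}\frac1{1-(\nu_k+j\beta_k)\mathrm e^{-j\vartheta}}\in\left[\frac12,\frac2\mu\right].$$

Hence $\psi_k$ equals $\chi_k-\xi_k$ times a factor in $[1/2,2/\mu]$, however large $\chi_k$ is.

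*Step 3: contraction.* By (7),

$$\chi_{k+1}=\chi_k-g_k(\chi_k-\xi_k)+d_k,\qquad d_k=\int_{t_k}^{t_{k+1}}(\hat\omega_k-\omega),$$

with $0\le g_k\le1$ and $|d_k|\le h\eta_{k+1}$. There are three cases.

- If $u_k$ is not saturated, then $g_k\ge g_*:=(1-\rho)\mu/4$.
- If $u_k=0$, then $\chi_k>\xi_k$. With (4), this gives $\xi_k+d_k\le\chi_{k+1}\le\chi_k-ch$.
- If $u_k=U$, then $\chi_k<\xi_k$. With (4), this gives $\chi_k+ch\le\chi_{k+1}\le\xi_k+d_k$.

Let $\xi_*$ and $d_*$ bound $|\xi_k|$ and $|d_k|$ for all large $k$, and put $Y_k=\max\{|\chi_k|-\xi_*,0\}$. In all three cases,

$$Y_{k+1}\le\max\{(1-g_*)Y_k+d_*,\ Y_k-ch\}.$$

The right side is a continuous nondecreasing function of $Y_k$, and it is smaller than $Y_k$ when $Y_k>d_*/g_*$. Hence $\limsup Y_k\le d_*/g_*$.

It follows that $X=\limsup|\chi_k|$ is finite. With $\eta=\limsup\eta_k$, the bound (14) and $\xi_k=\beta_k+O(h^3)$ give

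$$X\le B+C(h\eta+s^{22}).\tag{15}$$

*Step 4: the speed estimate.* For $t\in[t_k,t_{k+1}]$, equation (7) gives

$$|\hat\omega_k-\omega(t)|\le\frac{|\chi_k|+|\chi_{k-N}|}{Nh}+A(N+1)h.$$

Thus $h\eta\le C(s^2X+s^{22})$. Substituting in (15) and using $B=O(s^{20})$, we obtain $X\le B+Cs^{22}$ and $h\eta=O(s^{22})$.

Between $t_k$ and $t_{k+1}$, $\chi$ is within $2h\eta_{k+1}$ of a convex combination of $\chi_k$ and $\chi_{k+1}$. The bound therefore holds in continuous time. ∎

### Proof of Theorem 1, part 1

By (3),

$$\tilde\imath=x-q\left(a\sigma+I(1-\mathrm e^{-j\chi})\right)=x-q(a\sigma+jI\chi)+O(\chi^2).$$

In the fixed-parameter setting, $E_{fix}\le E_{inj}$ implies $\Delta_L=O(\sqrt\varepsilon)$, so Lemma 3 applies with $\delta=\Delta_L/2$. In the injection setting, Lemma 2 allows $\delta=(1+Cs)L_{max}\varepsilon/a$. In both cases, Lemmas 1 and 3 give

$$\|\tilde\imath\|_0\le\sqrt{a^2+\left(\delta I_{max}^2/\phi_{min}\right)^2}+Cs^{22}.$$

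The square root equals $E_{fix}$ in the first setting and is at most $(1+Cs)E_{inj}$ in the second. Since $s\sqrt\varepsilon=\varepsilon^{21/40}$, the claim follows. ∎

### Proof of Theorem 1, part 2

*Step 1: a nominal run.* Fix a controller. Let $\lambda_0=E_0/\Lambda$, so that $\lambda_0=O(\sqrt\varepsilon)$ and $\lambda_0\le\Delta_L/(2L_{max})$. Consider the noise-free scenario with $i(0)=0$, $I=I_{max}$, $R=R_o$ and

$$L_0=(1-\lambda_0)L_{max},\qquad\phi_0=\phi_{min}+C_0\sqrt\varepsilon,\qquad\theta=\omega_0t,$$

where $\omega_0=(\omega_{min}+\omega_{max})/2$ and $C_0$ is chosen below. Denote its reference, BEMF, voltage and tracking error by $i_0^\#$, $e_0$, $v_0$ and $w$. The signal $w$ is bounded because $|v_0|\le V$ and $R_o>0$.

With $P=L_0\,d/dt+R_o$ and $Z=R_o+j\omega_0L_0$, equation (1) reads

$$v_0=Zi_0^\#+Pw+e_0.\tag{16}$$

*Step 2: indistinguishable generators.* For $|\lambda|\le\lambda_0$, define

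$$R_\lambda=\frac{R_o}{1-\lambda},\qquad L_\lambda=\frac{L_0}{1-\lambda},\qquad\phi_\lambda\mathrm e^{j\alpha_\lambda}=\phi_0+\frac{\lambda}{1-\lambda}\frac{ZI_{max}}{\omega_0},\tag{17}$$

and let the rotor angle be $\omega_0t+\alpha_\lambda$.

These values are admissible. Indeed, $L_{min}\le(1-2\lambda_0)L_{max}\le L_\lambda\le L_{max}$. The differences $R_\lambda-R_o$ and $\phi_\lambda-\phi_0$ are $O(\sqrt\varepsilon)$, with constants independent of $C_0$. For a large enough fixed $C_0$ and small $\varepsilon$, the resistance and flux are therefore interior to their intervals, and Assumption 3 holds strictly.

The BEMF of this generator is $e_\lambda=e_0-\frac\lambda{1-\lambda}Zi_0^\#$. Put

$$i_\lambda=i_0^\#+(1-\lambda)w,\qquad n_\lambda=\lambda w.$$

By (16),

$$L_\lambda\frac{di_\lambda}{dt}+R_\lambda i_\lambda+e_\lambda=\frac{Zi_0^\#}{1-\lambda}+Pw+e_\lambda=v_0.$$

The measurement $i_\lambda+n_\lambda=i_0^\#+w$ is the nominal one, so the controller does apply $v_0$. Thus $i_\lambda$ is the closed-loop solution starting from $i_\lambda(0)$. The noise is admissible if $|\lambda|a_0\le\varepsilon$, where $a_0=\|w\|_T$.

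*Step 3: the tracking errors.* From (17), $I_{max}\alpha_\lambda=\lambda\Lambda+O(\varepsilon)$. The true reference is $i_0^\#\mathrm e^{j\alpha_\lambda}$, so

$$\tilde\imath_\lambda=w-\lambda\Lambda\,\mathrm e^{j\omega_0t}-n_\lambda+O(\varepsilon).$$

Take $\lambda=\pm\lambda_1$, with $\lambda_1=\min\{\lambda_0,\varepsilon/a_0\}$ and $\varepsilon/0=\infty$. At every instant,

$$\left|w-\lambda_1\Lambda\mathrm e^{j\omega_0t}\right|^2+\left|w+\lambda_1\Lambda\mathrm e^{j\omega_0t}\right|^2=2|w|^2+2\lambda_1^2\Lambda^2.$$

Averaging over windows if $T>0$, and taking the upper limit, gives

$$\max_\pm\|\tilde\imath_{\pm\lambda_1}\|_T\ge\sqrt{a_0^2+\lambda_1^2\Lambda^2}-C\varepsilon.\tag{18}$$

If $\lambda_1=\lambda_0$, the square root is at least $\lambda_0\Lambda=E_0$. Otherwise it equals $\sqrt{a_0^2+(\Lambda\varepsilon/a_0)^2}\ge\sqrt{2\Lambda\varepsilon}\ge E_0$. This proves the bound over the set (a).

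*Step 4: slow drift.* Fix $\gamma\in(0,1)$, so that $\gamma\lambda_1a_0<\varepsilon$. Let $\lambda(t)$ be a smooth monotone ramp from $0$ to $\pm\gamma\lambda_1$. If the ramp starts late enough, the RMS value of $\lambda w$ on every window (its modulus at every instant if $T=0$) is at most some $\varepsilon'<\varepsilon$, whatever the duration of the ramp.

Define $R$, $L$ and $\alpha$ by (17) at each instant, and set

$$\theta=\omega_0t+\alpha_{\lambda(t)},\qquad\phi=\phi_{\lambda(t)}\,\omega_0/\dot\theta.$$

The BEMF is then $e_{\lambda(t)}$. Let $n$ solve $Pn=\lambda Pw$ with $n(0)=0$, and put $i=i_0^\#+w-n$. Since $Pi=Zi_0^\#+(1-\lambda)Pw$, the calculation of Step 2 shows that (1) holds with voltage $v_0$. The measurement is again the nominal one.

Moreover, $P(n-\lambda w)=-L_0\dot\lambda w$, so

$$|n-\lambda w|\le\frac{L_0}{R_o}\sup|\dot\lambda|\,\sup|w|.$$

Stretching the ramp makes this quantity arbitrarily small, as well as the parameter drift rates, $\omega-\omega_0$, $\dot\omega$ and $\ddot\omega$. The scenario then belongs to the set (b). After the ramp, $n-\lambda w$ tends to zero, so (18) holds with $\gamma\lambda_1$ in place of $\lambda_1$. Letting $\gamma\to1$ completes the proof. ∎

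### Proof of Theorem 2

Run the controller in the fixed scenario. Denote the current by $i_0$, the reference by $i_0^\#$ and the tracking error by $w$. Set

$$E_1=\sqrt{\frac{L_0M\varepsilon}{3\phi_0}},\qquad E_2=E_1-C_1\varepsilon,$$

with $C_1$ chosen below. If $\|w\|_T\ge E_2$, the fixed scenario proves the claim. Assume therefore that $\|w\|_T<E_2$.

For $\delta=\pm E_2\phi_0/M$, consider the inductance $L=L_0+\delta$ and the motion $\theta=\theta_0+\alpha$, where $\alpha=\delta I/\phi_0$. These are admissible for small $\varepsilon$, by the margins and the regularity of $I$. Since $\delta i_0^\#=-j\alpha\phi_0\mathrm e^{j\theta_0}$, the flux discrepancy is

$$f:=\delta i_0+\phi_0(\mathrm e^{j\theta}-\mathrm e^{j\theta_0})=\delta w+\phi_0\mathrm e^{j\theta_0}(\mathrm e^{j\alpha}-1-j\alpha).$$

Hence $\|f\|_T\le|\delta|E_2+\delta^2M/(2\phi_0)=3E_2^2\phi_0/(2M)$.

Let $f_1$ solve $L\dot f_1+R_0f_1=R_0f$ with $f_1(0)=0$, and put $n=(f-f_1)/L$. Then $L\dot n+R_0n=\dot f$. It follows that $i=i_0-n$ solves (1) for the new generator with the nominal voltage, and its measurement $i+n$ is the nominal one.

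The signal $f_1$ is the convolution of the bounded signal $f$ with a nonnegative kernel of unit mass, so $\|f_1\|_T\le\|f\|_T$. Therefore

$$\|n\|_T\le\frac{2\|f\|_T}{L}\le\varepsilon\left(\frac{E_2}{E_1}\right)^2\frac{L_0}{L_0-|\delta|}\le\varepsilon$$

for a large enough fixed $C_1$ and small $\varepsilon$. Both signs of $\delta$ thus give scenarios, with tracking errors

$$\tilde\imath=w-\frac{\delta I^2}{\phi_0}\mathrm e^{j\theta_0}-n+O(\varepsilon).$$

The difference between these two errors has size at least $2|\delta|M/\phi_0-C\varepsilon=2E_2-C\varepsilon$. By the triangle inequality, one of them has size at least $E_1-C\varepsilon$. ∎
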